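# HAVEN: Controlling False Acceptances When the Safe Region Is Hidden

Claude

*Autonomous unpublished manuscript*

## Abstract

Backdoor filters such as SAFER bound the share of poisoned inputs among those they accept, using only clean calibration data. The guarantee assumes that the attacker never reaches a *known* region, the one holding the best-scoring fraction $1-\lambda$ of clean inputs. We ask what it costs to assume only that such a region *exists*, as an unknown union of some of $d$ cells. Existing guarantees then need on the order of $d$ clean samples. We show that polynomially fewer suffice, because collisions among clean samples certify the clean proportion without locating the region. Our filter, **HAVEN**, is valid at every sample size, and we determine the optimal worst-case power. With $d^\kappa$ clean samples, it is a step function of $\kappa$ that can jump only at $1/2,2/3,3/4,\dots$, and an explicit Chebyshev formula gives the height of each step. The saving is specific to clean data: the unlabeled batch can require $d^{1-o(1)}$ inputs.

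## 1 Introduction

A backdoored language model behaves normally until an input contains a trigger. Inference-time defenses score each input and block the suspicious ones. Hu et al. (2026) added a statistical guarantee to this approach. Their method, SAFER, asymptotically controls the false acceptance rate (FAR), the expected share of accepted inputs that are poisoned.

Without poisoned examples, such a guarantee depends on a lower bound for the clean proportion $\pi$ of the test batch. SAFER obtains one from its separation assumption, under which no poisoned input scores as well as the best $1-\lambda$ of clean inputs. This says both that a poison-free region exists and that the score has found it. The second claim is fragile, since the score is computed from a model that the attacker has influenced. In Table 5 of Hu et al., up to 6.4% of backdoored inputs land in the supposedly safe region.

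We keep only the first claim. Divide the input space into $d$ fine cells, for example by quantizing hidden representations. Suppose that poison-free cells carry clean mass at least $1-\lambda$, but nobody knows which cells they are. Unlabeled traffic is plentiful, while verified clean data is expensive. **How much clean data does FAR control now need?**

Learning the safe cells can take order $d$ clean samples, but it is unnecessary. If $\pi$ were small, clean samples would concentrate on cells that carry little test traffic, and they would collide unusually often. Too few collisions therefore prove that $\pi$ is large. Our contributions are as follows:

- **Finite-sample control.** HAVEN controls the realized share of accepted poison, with no smoothness or separation condition on the score.
- **Exact optimal power.** For every law of a binned score, we find the best worst-case power with $d^\kappa$ clean samples, away from the jumps.
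- **Sample complexity.** Certifying $\pi$ within a factor $1-\varepsilon$ takes $\Theta(d^{m/(m+1)})$ clean samples for an explicit integer $m$. No polynomial saving is possible in general for unlabeled samples.

## 2 Related Work

**Controllable Backdoor Defenses** Xian et al. (2023) control false rejections of clean inputs. SAFER controls false acceptances, estimating $\pi$ as in Storey et al. (2004). We keep its decision step, up to confidence margins, and replace the estimate. Nie and Wu (2023) showed that randomizing between levels improves power under a constraint on an expected error proportion. We use their idea for the expected FAR.

**Mixture Proportion Estimation** Blanchard et al. (2010) characterized when $\pi$ is identifiable. Scott (2015) obtained rates when a poison-free set, called an *anchor*, belongs to a VC class. Unions of cells have VC dimension $d$, so these bounds say nothing with $o(d)$ clean samples. Ramaswamy et al. (2016) require separation in a kernel space, and Garg et al. (2021) require a classifier whose top bin is pure. We know of no earlier guarantee for an arbitrary anchor with polynomially fewer than $d$ clean samples.

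**Collisions and Moment Matching** Our collision statistics are those used for Rényi entropy and divergence by Acharya et al. (2015) and Skorski (2017). The lower bounds follow the moment-matching method (Raskhodnikova et al., 2009; Wu and Yang, 2019). The closest phenomenon is due to Eden et al. (2022), who found exponents $1-1/k$ for estimating a sum under biased sampling, with bounds that match on part of each step. For our problem we locate every breakpoint by solving the moment problem exactly. The extremal polynomial is of classical Bernstein–Szegő type (see Karlin and Studden, 1966).

## 3 Preliminaries

**Attacker's Goal** The attacker wants poisoned inputs accepted. Each input lies in a cell $i\in[d]$. Clean inputs have law $p$. Each test input is independently clean with probability $\pi\in[0,1]$, and its overall law is $q$. The poison law is arbitrary, so the only constraint is $q_i\ge\pi p_i$. The *anchor* is the set of poison-free cells, $\{i:q_i=\pi p_i\}$.

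**Defender's Capability** The defender has a binned score $W:[d]\to[J]$, $n_0$ independent calibration samples from $p$, and an independent batch of $n_1$ test inputs. We call $(W,p,q,\pi)$ an *instance*. Let $\rho_c$ and $\rho_{\rm mix}$ be the laws of the score under $p$ and $q$. SAFER's posterior probability of being clean at score level $w$ is

$$L(w)=\pi\rho_c(w)/\rho_{\rm mix}(w).$$

For an accepted set $S$, the false acceptance proportion is

$$\mathrm{FAP}=\frac{\#\{\text{poisoned inputs in }S\}}{1\vee|S|},$$

and $\mathrm{FAR}=\mathbb E[\mathrm{FAP}]$. Power is the expected fraction of clean test inputs accepted. Throughout, $\alpha,\delta,\lambda\in(0,1)$ are fixed.

## 4 Methodology

HAVEN (**H**idden-**A**nchor **VE**rificatio**N**) computes a lower confidence bound for $\pi$ and then chooses a filter.

### 4.1 Uncertainty Quantification

Let $X_i$ and $Y_i$ be the calibration and test counts in cell $i$. For integers $k\ge2$ and $l\ge1$, put $\gamma=2^{-l}$, $\delta_{kl}=2^{-k-l-1}\delta$, and

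$$\hat q_i=(1-\gamma)\frac{Y_i}{n_1}+\frac\gamma d,\qquad v=\Big(1+\frac{k(d/\gamma)^{1-1/k}}{n_0}\Big)^k-1,$$

$$\eta=\sqrt{kJv/\delta_{kl}},\qquad \tau=\Big(2\gamma+\sqrt{d/n_1}\,/\delta_{kl}\Big)^{1/2}.$$

Call $(k,l)$ *usable* if $\eta\le1/2$. This forces $2^{k+l}\le n_0$.

**Counting Collisions** Write $(x)_j=x(x-1)\cdots(x-j+1)$. For $0\le j\le k$, define

$$\hat M_{jw}=\sum_{i:W(i)=w}\frac{(X_i)_j}{(n_0)_j}\,\hat q_i^{\,1-j},\qquad M_{jw}=\sum_{i:W(i)=w}p_i^j\,\hat q_i^{\,1-j}.$$

Given the test batch, $\hat M_{jw}$ is unbiased for $M_{jw}$. Let $\hat M_j$ and $M_j$ be the sums over $w$.

**Certifying the Clean Proportion** A *certificate for* $\theta\in(0,1]$ is a family of polynomials $g_w(x)=\sum_{j=0}^kg_{wj}x^j$ such that

$$g_w\ge0\text{ on }[0,\infty),\qquad g_w(x)\ge x\text{ for }x\ge1/\theta,\tag{1}$$

$$\sum_{j,w}g_{wj}\hat M_{jw}+2\eta\sum_j\hat M_j\max_w|g_{wj}|<1-\lambda-\tau.\tag{2}$$

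The left side of (2) is an upper confidence bound for the clean mass of cells with $p_i/\hat q_i\ge1/\theta$. If $\pi$ were well below $\theta$, these cells would contain almost the whole anchor, contradicting (2).

Let $\hat\pi$ be the supremum of $(\theta-\tau)_+$ over usable pairs and certified $\theta$, with $\hat\pi=0$ if there are none. Finding a certificate is a semidefinite program whose size depends only on $J$ and $k$.

### 4.2 Decision Making

Give each test input an independent uniform variable $U\in(0,1)$. A filter $\phi\in[0,1]^J$ accepts the input if $U\le\phi_W$. Let $\hat\rho_c,\hat\rho_{\rm mix}$ be the empirical score laws, and let $\zeta(n)=J\sqrt{2\log(12/\delta)/n}$. We solve

$$\max_\phi\ \langle\phi,\hat\rho_c\rangle\quad\text{s.t.}\quad\hat\pi\langle\phi,\hat\rho_c\rangle\ge(1-\alpha)\langle\phi,\hat\rho_{\rm mix}\rangle+\zeta(n_0)+3\zeta(n_1).\tag{3}$$

**Algorithm 1 (HAVEN)**

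1. Compute $\hat M_{jw}$ for each usable pair.
2. Compute $\hat\pi$ from (1)–(2) by bisection in $\theta$.
3. Apply the filter that solves (3). If (3) is infeasible, accept nothing.

## 5 Theoretical Guarantee

Proofs are in Appendix A. We make one assumption.

**Assumption 1 (Hidden anchor).** *The anchor has clean mass at least $1-\lambda$.*

SAFER's separation assumption is the special case in which the anchor is known to contain the best score levels. A rule is *valid* if $\Pr(\mathrm{FAP}>\alpha)\le\delta$ on every instance satisfying Assumption 1. This implies $\mathrm{FAR}\le\alpha+\delta$. A lower bound $\tilde\pi$ is *valid* if $\Pr(\tilde\pi>\pi)\le\delta$ on every such instance.

**Theorem 1 (Validity).** *For all $d,n_0,n_1$, both $\hat\pi$ and HAVEN are valid.*

To study power, fix a *profile* $(\pi,\rho_c,\rho_{\rm mix})$ with $\pi>0$ and $\rho_{\rm mix}>0$, and let $d\to\infty$. Let $\mathcal P_d$ be the set of instances on $d$ cells that have this profile and satisfy Assumption 1. Define

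$$F(\beta,\varepsilon)=\max\big\{\langle\phi,\rho_c\rangle:\ \phi\in[0,1]^J,\ (1-\varepsilon)\pi\langle\phi,\rho_c\rangle\ge(1-\beta)\langle\phi,\rho_{\rm mix}\rangle\big\}.$$

Thus $F(\alpha,0)$ is the limiting power of SAFER when it is given the true $L$. The value $F(\alpha,\varepsilon)$ is its power when it is given $(1-\varepsilon)L$ instead.

For $m\ge1$, $\varepsilon\in(0,1)$ and $u=\operatorname{artanh}\sqrt\varepsilon$, put

$$A_m(L,\varepsilon)=\frac{1-L}{(1-L)\cosh^2(mu)+\varepsilon L\sinh^2(mu)},\qquad\Gamma_m(\varepsilon)=\sum_w\rho_c(w)A_m(L(w),\varepsilon).\tag{4}$$

The function $\Gamma_m$ is strictly decreasing unless it is identically zero. Set $\varepsilon_0=1$ and

$$\varepsilon_m=\inf\{\varepsilon\in(0,1):\Gamma_m(\varepsilon)<1-\lambda\}.$$

The next two theorems show that $\varepsilon_m$ is exactly the relative uncertainty about $\pi$ left by collisions of order up to $m+1$.

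**Theorem 2 (Achievability).** *Let $m\ge1$, $n_0/d^{m/(m+1)}\to\infty$ and $n_1/d\to\infty$. For each $\varepsilon\in(\varepsilon_m,1)$, HAVEN satisfies, uniformly over $\mathcal P_d$,*

$$\Pr\big(\hat\pi>(1-\varepsilon)\pi\big)\to1,\qquad\mathrm{Power}\ge F(\alpha,\varepsilon)-o(1).$$

Let $\bar F_m$ be the least concave majorant of $F(\cdot,\varepsilon_m)$ on $[0,1]$.

**Theorem 3 (Optimality).** *Let $m\ge0$, $n_0=o(d^{(m+1)/(m+2)})$ and $n_1\to\infty$. The following hold even for procedures that know $q$ and use the cells in any way.*

1. *Valid rules have $\inf_{\mathcal P_d}\mathrm{Power}\le F(\alpha,\varepsilon_m)+\delta+o(1)$.*
2. *Rules with $\mathrm{FAR}\le\alpha$ under Assumption 1 have $\inf_{\mathcal P_d}\mathrm{Power}\le\bar F_m(\alpha)+o(1)$.*
3. *For $0<\varepsilon<\varepsilon_m$, valid lower bounds have $\inf_{\mathcal P_d}\Pr(\tilde\pi>(1-\varepsilon)\pi)\le\delta+o(1)$.*

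**Corollary 1 (Optimal power).** *Let $n_0=\lceil d^\kappa\rceil$ with $\frac m{m+1}<\kappa<\frac{m+1}{m+2}$, and let $n_1/d\to\infty$. The best worst-case power subject to $\mathrm{FAR}\le\alpha$ converges to $\bar F_m(\alpha)$. If $(1-\varepsilon_m)\max L\ne1-\alpha$, HAVEN asymptotically attains $F(\alpha,\varepsilon_m)$, which is optimal among valid rules up to $\delta$.*

**Corollary 2 (Clean sample complexity).** *Let $\varepsilon_m<\varepsilon<\varepsilon_{m-1}$, $\delta<1/2$ and $n_1/d\to\infty$. The least $n_0$ for which a valid lower bound exceeds $(1-\varepsilon)\pi$ with probability at least $1/2$ throughout $\mathcal P_d$ is $\Theta(d^{m/(m+1)})$.*

The requirement on $n_1$ cannot be weakened polynomially.

**Theorem 4 (Unlabeled data).** *Suppose that $\max L<1$ and $n_1\le d^{1-c}$ for some $c>0$. Then valid rules have $\inf_{\mathcal P_d}\mathrm{Power}\le\delta+o(1)$, even if they know $p$.*

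## 6 Examples

These examples evaluate (4) and involve no experiments.

**Any Score** Since $A_m\le1-\tanh^2(mu)$, every profile has

$$\varepsilon_m\le\tanh^2\Big(\frac{\operatorname{artanh}\sqrt\lambda}{m}\Big).$$

At SAFER's choice $\lambda=0.9$, this is at most $3.31/m^2$.

**A Good Score** Suppose that the levels containing poison have clean mass at most $1-\lambda$. Then $\varepsilon_1=0$, so $n_0\gg\sqrt d$ already gives SAFER's full oracle power. The defender need not know that the score is good.

**No Score** Let $J=1$, with poison rate $b=1-\pi\in(0,\alpha)$. The whole batch is acceptable, but this must be certified. The exponent is $m/(m+1)$ for the least $m$ with

$$\sinh^2\Big(m\operatorname{arsinh}\sqrt{\tfrac{\alpha-b}{1-\alpha}}\Big)>\frac{\lambda b}{(1-\lambda)\alpha},$$

provided no integer gives equality. For $\alpha=0.1$ and $\lambda=0.9$:

| Poison rate | 0.1% | 0.2% | 1% | 2% | 5% |
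|---|---|---|---|---|---|
| Clean samples | $d^{1/2}$ | $d^{2/3}$ | $d^{3/4}$ | $d^{4/5}$ | $d^{7/8}$ |

Above these orders, HAVEN's power tends to one. Below them, every valid rule has worst-case power at most $\delta+o(1)$.

## 7 Conclusion

FAR control needs only the existence of a poison-free region of known mass. Collisions substitute for knowing its location, and formula (4) gives the exact worth of each collision order.

## 8 Limitations

Validity holds in finite samples, but the power results are asymptotic and the constants are conservative. We have not run HAVEN on a language model. The cells and score must be fixed independently of the samples. We do not determine the power at the jumps $n_0\asymp d^{m/(m+1)}$. Optimality is in the worst case over cell structure, so particular instances may be easier.

## 9 Ethical Considerations

No data were used. The guarantee still permits some poisoned inputs, and it can fail if the attacker reaches cells carrying more than $\lambda$ of the clean mass.

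## A Proofs

### A.1 Auxiliary Lemmas

**Lemma 1 (Collision error).** *Let $D_j=\sum_w|\hat M_{jw}-M_{jw}|$. Then $D_0=0$. Given the test batch, $\mathbb E D_j^2\le JvM_j^2$ for $1\le j\le k$.*

*Proof.* The statistic $\hat M_{jw}$ is an average over $j$-subsets of the calibration set. A subset contributes $\hat q_i^{1-j}$ if it lies in a single cell $i$ of level $w$, and zero otherwise. Disjoint subsets contribute independently.

Put $\mu_i=p_i^j\hat q_i^{1-j}$. For subsets sharing $c\ge1$ points, the covariances summed over $w$ are at most

$$\sum_ip_i^{2j-c}\hat q_i^{2-2j}=\sum_i\mu_i^{2-c/j}\hat q_i^{-c(1-1/j)}\le(d/\gamma)^{c(1-1/k)}M_j^2.$$

Here we used $\hat q_i\ge\gamma/d$, $1\le2-c/j\le2$, and $M_j\ge1$, which follows from Jensen's inequality.

Two random $j$-subsets share $c$ points with probability at most $\binom jc(j/n_0)^c$. Summing over $c$ gives $\sum_w\operatorname{Var}\hat M_{jw}\le vM_j^2$. Cauchy–Schwarz over $w$ finishes the proof. □

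**Lemma 2 (Estimating $q$).** *Let $\pi>0$ and $n_1\ge d/\gamma$. Define $M^\circ_{jw}$ like $M_{jw}$, with $q$ in place of $\hat q$ and omitting cells with $q_i=0$. For $0\le j\le k$,*

$$\mathbb E\sum_w|M_{jw}-M^\circ_{jw}|\le C_k\pi^{-k}\sqrt\gamma.$$

*Proof.* The root mean square of $\hat q_i-q_i$ is at most $\sqrt{q_i/n_1}+\gamma(q_i+1/d)$. These bounds sum to at most $3\sqrt\gamma$, which settles $j=0$. For $j=1$ the difference is zero.

For $j\ge2$, put $R_i=q_i/\hat q_i$. Since $p_i\le q_i/\pi$ and $q_i|R_i-1|=R_i|q_i-\hat q_i|$, cell $i$ contributes at most

$$\pi^{-j}q_i|R_i^{j-1}-1|\le k\pi^{-k}|q_i-\hat q_i|(1+R_i^k).$$

We have $\hat q_i\ge(Y_i+1)/(2n_1)$. For the binomial variable $Y_i$ and an integer $r\ge1$,

$$\mathbb E(Y_i+1)^{-r}\le r!\,\mathbb E\frac1{(Y_i+1)\cdots(Y_i+r)}\le\frac{r!}{(n_1q_i)^r}.$$

Hence $\mathbb ER_i^{2k}\le4^k(2k)!$. Apply Cauchy–Schwarz in each cell and sum. □

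**Lemma 3 (The moment problem).** *Let $m\ge1$, $\varepsilon\in(0,1)$, $z=1/(1-\varepsilon)$, $L\in[0,1]$ and $A=A_m(L,\varepsilon)$.*

*(i) For every $\omega>0$, there are a polynomial $h$ of degree at most $m+1$ and an affine function $\ell$ such that*

$$h\ge0\text{ on }[0,\infty),\quad h(y)\ge y\text{ for }y\ge z,\quad h\le\ell\text{ on }[0,1],\quad\ell(L)\le LA+\omega.$$

*(ii) If $0<L<1$, there are finitely supported laws $\nu^1$ on $[0,1]$ and $\nu^0$ on $[0,z]$, with mean $L$ and the same first $m+1$ moments, such that*

$$\nu^1(\{1\})\ge z\,\nu^0(\{z\})=LA.$$

*Proof.* (i) Let $T_m,U_{m-1}$ be the Chebyshev polynomials of the first and second kind. For $s>0$, define

$$f_s(y)=\big(\sqrt y\,T_m(\sqrt y)+s(y-1)U_{m-1}(\sqrt y)\big)^2.$$

By parity, this is a polynomial in $y$ of degree $m+1$. At $y=\cos^2\vartheta$ with $\vartheta\in[0,\pi/2]$, Cauchy–Schwarz gives

$$0\le f_s(y)=(\cos\vartheta\cos m\vartheta-s\sin\vartheta\sin m\vartheta)^2\le y+s^2(1-y).\tag{5}$$

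(In this proof only, $\pi$ is the circle constant.) At $y=\cosh^2x$ with $x\ge0$,

$$f_s(y)/y=(\cosh mx+s\tanh x\sinh mx)^2,$$

which increases in $x$. Since $z=\cosh^2u$, its value at $z$ is

$$K_s=(\cosh mu+s\sqrt\varepsilon\sinh mu)^2.$$

Thus $h=f_s/K_s$ and $\ell(y)=(y+s^2(1-y))/K_s$ have the first three properties.

For the last property, let $s\to0$ if $L=0$, and let $s\to\infty$ if $L=1$. Otherwise, put $\varrho=(1-L)/L$ and choose $s=\sqrt\varepsilon\tanh(mu)/\varrho$. Then $K_s=(1+s^2\varrho)^2\cosh^2mu$, so

$$\ell(L)=\frac L{(1+s^2\varrho)\cosh^2mu}=LA.\tag{6}$$

(ii) Keep this $s$. Write $\cos\vartheta+\mathrm i s\sin\vartheta=Re^{\mathrm i\psi}$ with $\psi\in[0,\pi/2]$. Then

$$f_s=R^2\cos^2(m\vartheta+\psi),\qquad R^2=y+s^2(1-y).$$

The phase $m\vartheta+\psi$ increases continuously from $0$ to $(m+1)\pi/2$. So there are nodes $1=y_0>\dots>y_{m+1}=0$ at which (5) is tight, on the right for even indices and on the left for odd indices.

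Lagrange interpolation gives $P(z)=\sum_jc_jP(y_j)$ for every polynomial $P$ of degree at most $m+1$. The coefficient $c_j=\prod_{r\ne j}\frac{z-y_r}{y_j-y_r}$ has sign $(-1)^j$. Writing $[y]$ for a unit mass at $y$, set

$$\nu^1=\frac1Z\sum_{j\text{ even}}c_j[y_j],\qquad\nu^0=\frac1Z\Big([z]+\sum_{j\text{ odd}}|c_j|[y_j]\Big),\qquad Z=\sum_{j\text{ even}}c_j.$$

These are probability measures with the same first $m+1$ moments. Let $L'$ be their mean. We show that $L'=L$.

Inequality (5) holds for all values of $s$ and is tight at the nodes for our value. Therefore $\partial_sf_s$ equals $0$ at odd nodes and $2s(1-y)$ at even nodes. Both $f_s$ and $\partial_sf_s$ have degree at most $m+1$. Integrating them against the two measures gives

$$f_s(z)/Z=L'+s^2(1-L'),\qquad\partial_sf_s(z)/Z=2s(1-L').\tag{7}$$

Dividing,

$$\frac{2s(1-L')}{L'+s^2(1-L')}=\partial_s\log K_s=\frac{2s\varrho}{1+s^2\varrho}=\frac{2s(1-L)}{L+s^2(1-L)}.$$

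The left side is strictly decreasing in $L'$, so $L'=L$. Since $f_s(z)=zK_s$, equations (6) and (7) give $z/Z=LA$.

Finally, $c_0\ge z$, because its factor at the node $0$ equals $z$ and its other factors exceed one. □

The lower bounds use the following random distributions. Give each score level $N=\lfloor d/J\rfloor-1$ *ordinary* cells and one *spare* cell. Any leftover cells have mass zero. Fix $\sigma\in(0,1)$ and a law $\rho$ on $[J]$. Let $P[\rho,\xi]$ put mass $(1-\sigma)\rho(w)\xi_i/N$ on ordinary cell $i$ of level $w$, and the rest of $\rho(w)$ on the spare cell.

A *prior* draws the $\xi_i\ge0$ independently from finitely supported laws of mean one, with one law per level. It then conditions on every value's frequency in every level being within $d^{-1/3}$ of its probability. This event has probability $1-o(1)$. On it, each spare cell has mass $\sigma\rho(w)(1+o(1))$.

**Lemma 4 (Indistinguishability).** *Suppose that the laws defining two priors have the same first $k$ moments at every level. Let $n=o(d^{k/(k+1)})$, and let $X$ be the cell counts of $\mathrm{Poisson}(2n)$ draws from $P[\rho,\xi]$.*

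*(i) Under either prior, $(\xi,X)$ is within $o(1)$ in total variation of a law under which the ordinary pairs $(\xi_i,X_i)$ and the spare counts are independent. Under that law, $X_i\mid\xi_i\sim\mathrm{Poisson}(b_w\xi_i)$ with $b_w=O(n/d)$.*

*(ii) The two laws of $X$ are within $o(1)$ in total variation.*

*Proof.* Given $\xi$, the counts are independent Poisson variables. Each spare mass differs from $\sigma\rho(w)$ by $O(d^{-1/2})$ in expectation. Poisson laws with means $\mu,\mu'$ are within $|\sqrt\mu-\sqrt{\mu'}|$ in total variation. Replacing the spare means by $2n\sigma\rho(w)$ therefore costs $O(\sqrt{n/d})$. Removing the conditioning costs $o(1)$, which proves (i).

Now $\Pr(X_i=r)=\mathbb E[e^{-b_w\xi_i}(b_w\xi_i)^r]/r!$. For $r\le k$, Taylor expansion shows that these probabilities agree under the two priors up to $O(b_w^{k+1})$. Also $\Pr(X_i>k)=O(b_w^{k+1})$. Summing over cells gives $O(n^{k+1}/d^k)=o(1)$. □

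A Poisson sample of mean $2n$ contains $n$ draws with probability tending to one if $n\to\infty$. We may always arrange this by giving the defender $\max(n,\lceil\log d\rceil)$ draws. So Lemma 4 applies to fixed sample sizes.

### A.2 Proof of Theorem 1

Fix a usable pair. We have $\mathbb E\|Y/n_1-q\|_1\le\sqrt{d/n_1}$. By Lemma 1 and Markov's inequality, with probability at least $1-2\delta_{kl}$,

$$D_j\le\eta M_j\text{ for all }j\le k,\qquad\|\hat q-q\|_1\le\tau^2.$$

These events hold for all usable pairs with probability at least $1-\delta/2$. On them $M_j\le2\hat M_j$, so any certificate for $\theta$ gives

$$p\{i:\theta p_i\ge\hat q_i\}\le\sum_i\hat q_i\,g_{W(i)}(p_i/\hat q_i)=\sum_{j,w}g_{wj}M_{jw}<1-\lambda-\tau.\tag{8}$$

Suppose that $\pi\le\theta-\tau$. An anchor cell with $\theta p_i<\hat q_i$ then has $\hat q_i-q_i>\tau p_i$. Such cells have total clean mass at most $\tau$. The remaining anchor cells have clean mass at least $1-\lambda-\tau$, contradicting (8). Hence $\hat\pi\le\pi$.

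By the DKW inequality (Massart, 1990), the empirical distribution function of $n$ independent draws has uniform error above $x$ with probability at most $2e^{-2nx^2}$. Apply it to three samples:

- the calibration scores;
- the test values $W+U$;
- the same test values, with poisoned inputs sent to $0$.

With probability at least $1-\delta/2$, in each sample the errors on any $J$ intervals sum to at most the corresponding $\zeta$. The number $C$ of clean accepted inputs then satisfies, by (3),

$$\frac C{n_1}\ge\hat\pi\langle\phi,\hat\rho_c\rangle-\zeta(n_0)-\zeta(n_1)\ge(1-\alpha)\langle\phi,\hat\rho_{\rm mix}\rangle+2\zeta(n_1)\ge(1-\alpha)\frac{|S|}{n_1}.$$

Thus $\mathrm{FAP}\le\alpha$. This also holds when nothing is accepted. □

### A.3 Proof of Theorem 2

Choose $\varepsilon'\in(\varepsilon_m,\varepsilon)$, so that $\Gamma_m(\varepsilon')<1-\lambda$. Take $h_w,\ell_w$ from Lemma 3(i) for $L(w)$ and $\varepsilon'$. The polynomials $g_w(x)=h_w(\pi x)/\pi$ satisfy (1) with $k=m+1$ and $\theta=(1-\varepsilon')\pi$.

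The numbers $\pi p_i/q_i$ lie in $[0,1]$, and their $q$-weighted mean in level $w$ is $L(w)$. Hence

$$\sum_{j,w}g_{wj}M^\circ_{jw}\le\frac1\pi\sum_w\rho_{\rm mix}(w)\ell_w(L(w))\le\Gamma_m(\varepsilon')+\frac\omega\pi.$$

For small $\omega$, the right side equals $1-\lambda-\Delta$ with $\Delta>0$.

Fix a small $\gamma=2^{-l}$. By Lemma 2, replacing $M^\circ$ by $M$ changes the left side by at most $\Delta/4$, except with probability $O(\sqrt\gamma)$. As $d\to\infty$, we have $v,\eta\to0$ and $\tau\to\sqrt{2\gamma}$. Since $\sum_wM^\circ_{jw}\le\pi^{-k}$, the $M_j$ are bounded in probability, and Lemma 1 gives $D_j\to0$ in probability.

For small enough $\gamma$, condition (2) therefore holds with probability $1-O(\sqrt\gamma)-o(1)$, and eventually $\theta-\tau>(1-\varepsilon)\pi$. As $\gamma$ is arbitrarily small, the first claim follows. No constant depends on the instance beyond its profile.

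For power, suppose that $F(\alpha,\varepsilon)>0$ and let $\phi$ attain it. Apply the first claim with $\varepsilon'$. With probability tending to one, $\phi$ is feasible in (3), because it has population slack at least $(\varepsilon-\varepsilon')\pi F(\alpha,\varepsilon)$. By DKW, the chosen filter then accepts a fraction at least $F(\alpha,\varepsilon)-o_P(1)$ of the clean inputs. □

### A.4 Proof of Theorem 3

**Two priors.** Fix $0<\varepsilon<\varepsilon_m$, or $\varepsilon=0$ if $\varepsilon_m=0$. Put $z=1/(1-\varepsilon)$. Choose laws $\nu^1_w,\nu^0_w$ as follows.

- If $m\ge1$ and $\varepsilon>0$, use Lemma 3(ii) when $0<L(w)<1$, and the point mass at $L(w)$ otherwise. Put $G=\Gamma_m(\varepsilon)>1-\lambda$.
- If $m=0$ or $\varepsilon=0$, use the laws of mean $L(w)$ on $\{0,1\}$ and $\{0,z\}$. Put $G=1$.

In both cases the first $m+1$ moments agree. Choose $\sigma$ with $(1-\sigma)G>1-\lambda$.

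Let $q=P[\rho_{\rm mix},1]$ and $p=P[\rho_c,\xi]$. Under prior $e\in\{0,1\}$, take $\xi_i=y_i/L(w)$ with $y_i\sim\nu_w^e$, and take $\xi_i=1$ if $L(w)=0$. Thus $y_i=\pi p_i/q_i$. Set the clean proportion to $\pi_1=\pi$ or $\pi_0=(1-\varepsilon)\pi$.

We have $q\ge\pi_ep$ on ordinary cells, by the supports of the laws. On a spare cell, $\pi p_i/q_i=L(w)+o(1)$, so the inequality holds for large $d$ unless $\pi_eL(w)=\pi$. In that case $\xi\equiv1$ on the level, and it holds with equality.

The anchor contains the cells with $y_i=1$ under prior 1, and those with $y_i=z$ under prior 0. Either way, its clean mass is at least $(1-\sigma)G-o(1)$. So for large $d$, all these instances satisfy Assumption 1, and those of prior 1 belong to $\mathcal P_d$.

The test cells have the same law under both priors and are independent of $\xi$. By Lemma 4, the two laws of the observations are within $o(1)$. A valid $\tilde\pi$ exceeds $(1-\varepsilon)\pi$ with probability at most $\delta$ under prior 0. This proves part 3.

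**No rule beats the score.** Let $\phi_w$ be the fraction of level-$w$ test inputs that a rule accepts, and let $t=\langle\phi,\rho_c\rangle$. We claim that under prior $e$, the number $C$ of clean accepted inputs satisfies

$$C/n_1=\pi_et+o_P(1),\qquad|S|/n_1=\langle\phi,\rho_{\rm mix}\rangle+o_P(1).\tag{9}$$

The second statement is the law of large numbers. For the first, use the independent law of Lemma 4(i), and condition on the observations and the rule's randomness. The ordinary $y_i$ remain independent and bounded. If $X_i=0$, the conditional mean of $y_i$ is $L(w)+O(n_0/d)$. The expected fraction of test inputs in ordinary cells with $X_i>0$ is $O(n_0/d)$.

The sum of $y_i$ over accepted inputs in ordinary cells has conditional variance at most $z^2\sum_{i\text{ ordinary}}Y_i^2$. This has expectation $O(n_1+n_1^2/d)=o(n_1^2)$. Including the spare cells, the sum of $\pi p_i/q_i$ over $S$ is therefore the sum of $L(W)$ over $S$, up to $o_P(n_1)$. The latter sum is $n_1\pi t+o_P(n_1)$.

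Given the instance and the observations, test inputs are independently clean with probabilities $\pi_ep_i/q_i$. This proves (9).

**Bounding power.** By (9) and indistinguishability, the average power under prior 1 is $\mathbb E_1t+o(1)=\mathbb E_0t+o(1)$.

Fix $\omega>0$. If $t\ge\omega$, then $\langle\phi,\rho_{\rm mix}\rangle\ge\pi\omega$. Under prior 0, (9) then makes $\phi$ feasible for $F(\mathrm{FAP}+\omega,\varepsilon)$, outside an event of probability $o(1)$. Hence

$$\inf_{\mathcal P_d}\mathrm{Power}\le\mathbb E_0F(\mathrm{FAP}+\omega,\varepsilon)+\omega+o(1).\tag{10}$$

The function $F$ is nondecreasing in its first argument. It is jointly upper semicontinuous, by compactness of $[0,1]^J$. For a valid rule, (10) is at most $F(\alpha+\omega,\varepsilon)+\delta+\omega+o(1)$. Letting $\omega\to0$ and $\varepsilon\to\varepsilon_m$ proves part 1.

For part 2, let $\ell$ be a supporting line of $\bar F_m$ at $\alpha$. It is nondecreasing. Given $\omega'>0$, upper semicontinuity and compactness give $F(\beta+\omega,\varepsilon)\le\ell(\beta)+\omega'$ for all $\beta\in[0,1]$, once $\omega$ and $\varepsilon_m-\varepsilon$ are small. Insert this in (10) and use $\mathbb E_0\mathrm{FAP}\le\alpha$. □

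### A.5 Proofs of the Corollaries

For Corollary 1, the upper bounds are Theorem 3.

If $(1-\varepsilon_m)\max L<1-\alpha$, then $F(\alpha,\varepsilon_m)=0$. If the reverse strict inequality holds, mixing an optimal filter with a little of the best level makes it strictly feasible. Then $F(\alpha,\varepsilon)\to F(\alpha,\varepsilon_m)$ as $\varepsilon\downarrow\varepsilon_m$, and Theorem 2 gives the claim about HAVEN.

For the FAR claim, $\bar F_m$ is continuous at $\alpha$. So there is a finitely supported random level $\beta$ with $\mathbb E\beta<\alpha$ and $\mathbb EF(\beta,\varepsilon_m)$ arbitrarily close to $\bar F_m(\alpha)$. Put $\omega=(\alpha-\mathbb E\beta)/2$. Run HAVEN at level $\beta+\omega$ with failure probability $\omega$, accepting everything if $\beta+\omega\ge1$. Theorem 1 gives $\mathrm{FAR}\le\alpha$ on every instance satisfying Assumption 1.

The power is at least $\mathbb EF(\beta,\varepsilon_m)-o(1)$. For $m=0$ this is immediate. For $m\ge1$ it follows from Theorem 2, because $F(\beta+\omega,\varepsilon)\ge F(\beta,\varepsilon_m)$ for $\varepsilon$ close to $\varepsilon_m$.

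For Corollary 2, Theorem 2 gives success whenever $n_0/d^{m/(m+1)}\to\infty$. Part 3 of Theorem 3, applied with $m-1$, gives failure whenever this ratio tends to zero. Both statements hold along subsequences. The ratio for the least sufficient $n_0$ is therefore eventually bounded away from zero and infinity. □

### A.6 Proof of Theorem 4

Choose $k$ with $k/(k+1)>1-c$. Fix a level with $L=L(w)\in(0,1)$. For large $B$, take nodes $x_0=L$ and $x_j=B^j$ for $1\le j\le k$.

Lagrange interpolation at zero has coefficients $c_j=\prod_{r\ne j}x_r/(x_r-x_j)$, of sign $(-1)^j$. As $B\to\infty$,

$$c_0\to1,\qquad c_1x_1\to-L,\qquad c_jx_j\to0\quad(j\ge2).$$

The measures $\sum_{j\text{ even}}c_j[x_j]$ and $[0]+\sum_{j\text{ odd}}|c_j|[x_j]$ have the same moments of orders $0,\dots,k$. Their common mass $Z$ tends to $1$, and their common first moment $\mu$ tends to $L<1$.

Add mass $(Z-\mu)/(B-1)$ at $B$ to both measures, and normalize. This gives laws $\nu^1_w$ on $[L,\infty)$ and $\nu^0_w$ on $[0,\infty)$, with mean one and the same first $k$ moments. Both $\nu^1_w(\{L\})$ and $\nu^0_w(\{0\})$ tend to one as $B\to\infty$. At levels with $L=0$, use the point mass at $1$ for both.

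Now let $p=P[\rho_c,1]$ and $q=P[\rho_{\rm mix},\xi]$, with $\xi_i\sim\nu_w^e$ under prior $e$. Give prior 1 clean proportion $\pi$, and give prior 0 clean proportion zero. Under prior 1, $q\ge\pi p$ holds on ordinary cells because $\xi_i\ge L(w)$. It holds on spare cells for large $d$ because $L(w)<1$.

The anchors contain the cells with $\xi_i=L(w)$ and $\xi_i=0$, respectively. For large $B$ and small $\sigma$, both priors satisfy Assumption 1, and prior 1 is supported on $\mathcal P_d$.

Under prior 0, any nonempty accepted set has $\mathrm{FAP}=1$. A valid rule therefore accepts something with probability at most $\delta$. By Lemma 4 applied to the test batch, it does so with probability at most $\delta+o(1)$ under prior 1. □
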